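# How Well Can Graph Neural Networks Approximate the Epidemic Source Likelihood? Tight Worst-Case Bounds on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward contact tracing looks for the node most likely to have started an outbreak. The DeepTrace algorithm of Tan, Yu, Chen and Poor trains a graph neural network (GNN) to predict each node's log-likelihood under the Susceptible-Infectious model, and supports this with a universal approximation theorem. We determine how accurate such a prediction can be in the worst case when the network may have cycles.

Consider networks with $N$ infected nodes and a fixed maximum degree $\Delta\ge3$, and predictors no more discriminating than the $k$-dimensional Weisfeiler–Leman test. Permutation-invariant message-passing GNNs of any depth and width have $k=1$. For all $1\le k\le cN$, where $c>0$ is a constant, we prove that the smallest possible worst-case error is $\Theta(N\log(N/k))$. For $k\le N^{0.99}$, no such predictor beats the constant prediction $0$ by more than a constant factor. For $k=o(N)$, its top-ranked node can be $(1/2-o(1))N$ hops from every maximum-likelihood source.

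The same construction limits general algorithms. An error below a constant multiple of $N\log N$ is NP-hard to achieve. Under the Exponential Time Hypothesis, for each fixed $0<\theta<1$, the best worst-case error in time $2^{N^{1-\theta}}$ is $\Theta(\theta N\log N)$.

## I. Introduction

A contact tracer who has mapped an outbreak would like to know where it began. Under the Susceptible-Infectious (SI) model, the likelihood of a candidate source is a sum over all orders in which the infections could have occurred. On a regular tree this sum has a product formula. Contact networks, however, have cycles, and no efficient way to evaluate the sum on them is known.

DeepTrace [1] proposes to learn the sum. A GNN is fitted to the log-likelihoods of all nodes, and the node with the largest output is reported. Theorem 3 of [1] asserts that a GNN with one more layer than the network's diameter can approximate the likelihoods to any accuracy. This paper asks how far that approach can go if we allow any depth, any width and GNNs of higher order. We answer the question in the worst case, up to constant factors, for networks of bounded degree.

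### A. Related Works

Shah and Zaman [2] introduced maximum-likelihood (ML) source estimation for the SI model and solved it on regular trees. Yu, Tan and Fu [3] treated special graphs with an irregular vertex or a cycle. For general graphs, Kazemitabar and Amini [4] gave an exact dynamic program over the $2^N$ subsets of infected nodes, and two approximations that they evaluated empirically. They left open whether the likelihood or its maximum can be computed in polynomial time. The question about the likelihood is raised again in [1].

Hardness results are known for neighboring problems. Qiu *et al.* [5] proved that approximating a snapshot probability is NP-hard in a discrete-time model with recovery. Mishra, Adiga and Vullikanti [6] used Steiner tree and set cover reductions for cascade reconstruction from pooled tests. Arenas, Schild and Subercaseaux [7] proved #P-completeness of several problems of counting graph orderings. These results do not give approximation bounds for the single-source SI likelihood. The accuracy limits for GNN source detection in [8] concern the true source. Our target is the ML estimate, which the data determine completely.

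The expressive power of GNNs is bounded by the Weisfeiler–Leman (WL) hierarchy [9]–[11]. Cai, Fürer and Immerman [12] constructed graphs that a linear number of its levels cannot distinguish. Atserias and Dawar [13] obtained such pairs with a constant-factor gap in an optimization problem. Theirs is the closest earlier work in technique, and we adapt their use of parity equations, together with the expansion argument of [14], [15].

We borrow three further ideas. We pass from covering to Steiner trees as in [16], our choice of landmarks is a variant of that of Thorup and Zwick [17], and our algorithm calls the dynamic program of Dreyfus and Wagner [18].

### B. Main Contributions

All results concern worst-case networks of fixed maximum degree.

- We show that the negative log-likelihood equals, up to $O(N)$, the cost of the cheapest deterministic infection schedule (Lemma 1).
- We prove that the best error of an order-$k$ predictor is $\Theta(N\log(N/k))$ for $1\le k\le cN$ (Theorems 1 and 2). No complexity assumption is needed. In particular, Theorem 3 of [1] fails on some networks with cycles when aggregation is permutation invariant.
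- We show that such predictors can miss every ML source by $(1/2-\varepsilon)N$ hops when $k\le c(\varepsilon)N$. The constant $1/2$ is the one that a graph center always achieves.
- We prove the corresponding limits for general algorithms (Theorem 3). Unless P = NP, the questions in [1], [4] have a negative answer, even if the likelihood is only required within a factor $N^{cN}$. Under the Exponential Time Hypothesis (ETH), our algorithm has the optimal order of error for running time $2^{N^{1-\theta}}$.

## II. Likelihood Approximation Problem Formulation

We first recall the spreading model and define the predictors. We then replace the likelihood by an optimization problem. All proofs are in the Appendix.

### A. Epidemic Spreading Model

The underlying contact graph is simple and has maximum degree at most a fixed $\Delta\ge3$. An *epidemic network* $G=(V,E)$ is the connected subgraph induced by $N\ge2$ infected nodes. Each $u\in V$ is labeled by its number $b(u)$ of uninfected neighbors. Degrees always include these neighbors.

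For an ordering $\sigma=(v_1,\dots,v_N)$ of $V$, let $\delta_i$ be the number of edges of the underlying graph that leave $\{v_1,\dots,v_i\}$. Let $\eta_i$ be the number of those edges that end at $v_{i+1}$. The SI likelihood of the source $v$, as in [1, eqs. (2)–(3)], is

$$
\mathbb P(G\mid v)=\sum_{\sigma:\,v_1=v}\ \prod_{i=1}^{N-1}\frac{\eta_i}{\delta_i}. \tag{1}
$$

Write $L(v)=\log\mathbb P(G\mid v)$, with the natural logarithm. An *ML source* is a maximizer of $L$, and the *deficit* of $v$ is $\max_u L(u)-L(v)$.

Two guarantees are trivial. Since $-N\log(\Delta N)\le L(v)\le0$, predicting $0$ everywhere has error at most $N\log(\Delta N)$. Also, a center of $G$ is within $N/2$ hops of every node.

### B. Predictors of Order $k$

We describe the WL hierarchy by Hella's bijective game [19], played on two networks $G,H$ of equal size with $k+1$ pairs of pebbles. In each round, Spoiler picks up a pair, Duplicator names a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. Duplicator must ensure that the pebbled pairs preserve equality, adjacency and labels.

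Write $(G,v)\equiv_k(H,w)$ if she can do so forever, starting with one pair on $(v,w)$. This is equivalence under the $k$-dimensional WL test, where $k=1$ is color refinement [12], [19].

A *predictor of order $k$* is any real function $f(G,v)$ that is constant on the classes of $\equiv_k$. It need not be efficiently computable. Message-passing GNNs with permutation-invariant aggregation have order $1$, even with global readouts [9], [10]. The usual invariant GNNs on $k$-tuples have order at most $k$ [9], [11].

### C. Infection Schedules

For $A:V\to\mathbb R$, define the seminorm

$$
\|A\|=\sum_{uw\in E}|A(u)-A(w)|+\sum_{u\in V}b(u)|A(u)|.
$$

Note that $\|A\|\le\Delta\sum_u|A(u)|$. If $A(u)$ is the time since $u$ was infected, then $\|A\|$ is the total time that edges spent with exactly one infected end.

A *schedule from $v$* consists of *ages* $A(u)\ge0$ for all nodes and *gaps* $g(u)\in(0,1]$ for $u\ne v$. Every $u\neq v$ must have a neighbor $p(u)$, its *parent*, with

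$$
A(p(u))\ge A(u)+g(u).
$$

Following parents from $u$ traces a simple path to $v$, which we call the *chain* of $u$. Define

$$
\operatorname{cost}(A,g)=\|A\|+\sum_{u\ne v}\log\frac1{g(u)},
$$

and let $\Psi(v)$ be the infimum of this cost over schedules from $v$. The first term charges for transmissions that fail to happen. The second, the *gap cost*, charges for transmissions that happen unusually fast.

**Lemma 1.** *For every epidemic network and every node $v$,*
$$|L(v)+\Psi(v)|\le(\Delta+2)N.$$

Both our upper and our lower bounds work with $\Psi$ in place of (1).

## III. Approximating the Likelihood with Landmarks

A predictor of order $k$ can in effect single out about $k$ nodes. We use them to divide the network into small pieces. Given a list of *landmarks* $z_1,z_2,\dots$, the *cell* of $z_i$ consists of the nodes whose nearest landmark is $z_i$, with ties going to the smallest index.

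**Lemma 2.** *For any list of landmarks, every cell is connected. For each integer $1\le r\le N$, one can find in polynomial time at most $3N/r$ landmarks whose cells each have at most $R=1+\Delta r^2$ nodes.*

Fix a partition of $V$ into connected cells of size at most $R$. A *sketch from $v$* consists of:

- a function $F:V\to[0,\infty)$ that is constant on each cell;
- a finite rooted tree $Y$ and a map $\varphi:Y\to V$, not necessarily injective, that sends the root to $v$ and edges to edges;
- values $0\le a(x)\le F(\varphi(x))$ for $x\in Y$ that decrease strictly away from the root.

We require $a(x)=F(\varphi(x))$ at the root and, for each cell, at some $x$ mapped into that cell. For a non-root $x$, let $\gamma(x)$ be the minimum of $1$ and the drop in $a$ from the parent of $x$ to $x$. The cost of the sketch is

$$
\frac{\|F\|}{2\Delta R}+\sum_{x\ne\mathrm{root}}\log\frac1{\gamma(x)},
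$$

and $\Lambda(v)$ denotes the infimum of this cost.

**Lemma 3.** $\Lambda(v)\le\Psi(v)\le\Lambda(v)+N\log(2\Delta R)+N.$

Because $\varphi$ need not be injective, a sketch can be copied between networks that look alike to color refinement. Because it has one target per cell, a cheap sketch can be found by a Steiner tree computation with few terminals. These two observations give the following result.

**Theorem 1.** *There is a constant $C=C(\Delta)$ such that, for $1\le k\le N$, the log-likelihood $L(v)$ can be approximated within $CN\log(2N/k)$ on all $N$-node networks of maximum degree at most $\Delta$*

1. *by a predictor of order $k$, and*
2. *by a deterministic algorithm running in time $N^{O(k)}$.*

A node that maximizes either approximation has deficit at most $2CN\log(2N/k)$. Part 1 concerns the information available at order $k$. It does not bound the size of a GNN that extracts this information.

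## IV. Limits of Learning to Optimize Tracing

We now construct networks of maximum degree three on which Theorem 1 cannot be improved.

### A. Construction of the Epidemic Networks

A *$D$-formula* $\Phi$ is a CNF formula with one to three literals per clause, in which every variable $x$ occurs in at most $D$ clauses and the tautology $x\vee\neg x$ is one of them. Suppose it has $n$ variables and $m(\Phi)$ clauses. Let $\tau(\Phi)$ be the size of a smallest set of literals that meets every clause, so that $n\le\tau(\Phi)\le m(\Phi)$. Define

$$
B(\Phi)=3m(\Phi)-\tau(\Phi).
$$

Fix integers $h\ge1$ and $q\ge2$, and put

$$
s=q^h,\qquad \ell=sq^2,\qquad U=\ell\log s=h\ell\log q.
$$

*Beads and links.* A *bead* is a cycle formed by two *gates* and two paths between them. The *quiet lane* has $q^2$ internal nodes. The *exposed lane* has $q$ internal nodes, each with its own uninfected neighbor. A *link* is a row of $s$ beads, with an edge from the second gate of each bead to the first gate of the next.

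*The side of a formula.* The graph $X(\Phi)$ has four kinds of pieces.

- The *hub* is a tree with one leaf for each literal. The two leaves of each variable get a common parent. We then repeatedly pair consecutive nodes of the top level, giving any unpaired node a parent of its own, until a single root remains. The leaves are at level $0$, and level $j$ has $\lceil 2n/2^j\rceil$ nodes.
- Each literal and each clause has a *block*, which is a tree with at most $D+4$ nodes.
- A link joins each literal's hub leaf to its block. A link also joins each literal's block to the block of every clause containing it. Each link is attached by one edge at each of its two end gates. There are at most $5m(\Phi)$ links.
- Each clause block has a *tail*, a pendant path of $2h\ell$ nodes.

The blocks may be chosen in any way that keeps all degrees at most three. A path with one node per attachment will do.

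*The whole network.* Take two $D$-formulas $\Phi_0,\Phi_1$ with at most $m$ clauses each. Let $X_0,X_1$ be their sides, with hub roots $o_0,o_1$. There is a constant $\kappa=\kappa(h,D)$ such that the sides together have at most $\kappa m\ell$ nodes. Given $0<\varepsilon\le1/3$, let $N$ be any integer with

$$
\kappa m\ell/\varepsilon\ \le\ N\ \le\ 2^{h+2}\kappa m\ell/\varepsilon. \tag{2}
$$

Join $o_0$ to $o_1$ by a *bridge*, a path of $M\ge(1-\varepsilon)N$ new nodes that brings the total to $N$. Each bridge node has its own uninfected neighbor. Nodes outside the bridge and the exposed lanes have none. The maximum degree is three.

**Lemma 4.** *Fix $D$, $\beta>0$ and $0<\varepsilon\le1/3$, and let $h=\lceil40/\beta\rceil$. There are positive constants $c_0,m_*,q_*$ with the following property. If $m\ge m_*$, $q\ge q_*$ and $B(\Phi_0)\ge B(\Phi_1)+\beta m$, then*

$$
L(u)-L(v)\ge c_0N\log q
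$$

*for every $u\in X_0$ and every $v$ at distance at least $\varepsilon N$ from $X_0$. The same holds with the two sides exchanged.*

The idea is as follows. An epidemic that uses many exposed lanes early must leave many contacts uninfected while the tails fill. The tails are therefore best reached through quiet lanes. A link crossed in this way has its quiet lanes infected one after another, at a cost of about $U$. Any other link can be filled at the last moment, with all its quiet lanes in parallel, at a cost of about $2U/h$.

A cheap schedule thus uses few links to connect the hub to all clauses, and $m(\Phi)+\tau(\Phi)$ links are needed. A side reached through a long stretch of the bridge must instead be infected almost at once. Having the source nearby saves a side about $B(\Phi)U$.

### B. Graph Neural Networks of Any Order

We apply Lemma 4 to two formulas that have different values of $B$ but whose sides look the same at order $k$.

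**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all integers $N$ and $1\le k\le cN$, there is an $N$-node epidemic network $G$ of maximum degree three on which every predictor $f$ of order $k$ fails in both of the following ways.*

1. *At least $cN$ nodes $v$ satisfy $|f(G,v)-L(v)|\ge cN\log(N/k)$.*
2. *At least half of the nodes that maximize $f(G,\cdot)$ have deficit at least $cN\log(N/k)$ and lie at least $(1/2-\varepsilon)N$ hops from every ML source.*

Together, Theorems 1 and 2 give, for each fixed $\Delta\ge3$ and all $1\le k\le cN$,

$$
\inf_{f\text{ of order }k}\ \ \max_{G,\,v}\ |f(G,v)-\log\mathbb P(G\mid v)|=\Theta\!\left(N\log\frac Nk\right).
$$

The maximum is over $N$-node networks of maximum degree at most $\Delta$. In particular, error $O(N)$ is attainable with order $k\le cN$ if and only if $k=\Omega(N)$.

### C. Algorithms with Bounded Running Time

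Node identifiers or random features can take a model outside the WL hierarchy. They do not remove the difficulty if the model must be efficient. Recall that ETH asserts that, for some $\zeta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\zeta n})$.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ such that, unless P = NP, no polynomial-time algorithm performs any one of the following tasks on all sufficiently large epidemic networks of maximum degree three:*

1. *approximating $L(v)$ within $cN\log N$;*
2. *finding a node of deficit at most $cN\log N$;*
3. *finding a node within $(1/2-\varepsilon)N$ hops of an ML source.*

*Under ETH, for each fixed $0<\theta<1$, the same holds for algorithms running in time $2^{N^{1-\theta}}$, with $c\theta$ in place of $c$.*

Conversely, Theorem 1 with $k=\lceil N^{1-\theta}/\log^2N\rceil$ achieves error $O(\theta N\log N)$ within that time for large $N$. The constant $1/2$ in task 3 is optimal, since a center is within $N/2$ hops of every node.

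### D. Consequences for DeepTrace

DeepTrace uses two nonconstant node features: the fraction of infected neighbors, and a normalized distance to the uninfected nodes. Both are determined by the $\equiv_1$ class of a node. With permutation-invariant aggregation, DeepTrace is therefore a predictor of order $1$.

On the network of Theorem 2 it must give equal outputs to nodes with different likelihoods, so the conclusion of [1, Theorem 3] fails at every depth. Its fine-tuning loss $\sum_v|f(G,v)-L(v)|^2$ is $\Omega(N^3\log^2N)$ there, even if it is trained on that network alone. The all-zero output has loss $O(N^3\log^2N)$.

The LSTM aggregator in [1] depends on the order in which neighbors are presented. Theorem 2 covers it when the neighbors' states determine that order. It does not cover random or identifier-based orders. Theorem 3 applies to any deterministic polynomial-time implementation. Its reduction also rules out bounded-error randomized models and nonuniform polynomial-size models unless NP $\subseteq$ P/poly.

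## V. Conclusion

On bounded-degree networks, the best worst-case error of an order-$k$ predictor of the SI log-likelihood is $\Theta(N\log(N/k))$ for $k\le cN$. General algorithms face a corresponding tradeoff under ETH. Additional depth, width or training data therefore cannot give DeepTrace a useful guarantee on all networks.

Our constants are not optimized. The hard networks have many cycles and are very unlikely outcomes of the SI process, so the results do not contradict the experiments in [1]. They show that a guarantee must rest on assumptions about the network or about how the outbreak was generated. Finding the weakest such assumptions is left for future work.

## Appendix

### A. Proof of Lemma 1

Consider infection times $T:V\to[0,\infty)$ with $T(v)=0$, and put $A_T=\max T-T$. If sorting the nodes by $T$ gives $\sigma$, then

$$
\|A_T\|=\sum_{i=1}^{N-1}\delta_i\,\bigl(T(v_{i+1})-T(v_i)\bigr).
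$$

The integral of $e^{-\|A_T\|}$ over these $T$ is therefore $\prod_i1/\delta_i$. The product $\prod_i\eta_i$ counts the spanning trees rooted at $v$ in which every parent precedes its children in $\sigma$. Exchanging sums in (1) gives

$$
\mathbb P(G\mid v)=\sum_Y\int_{(0,\infty)^{N-1}}e^{-J_Y(x)}\,dx. \tag{3}
$$

Here $Y$ ranges over the spanning trees rooted at $v$, of which there are at most $\Delta^N$. The variable $x_u$ is $T(u)$ minus the time of the parent of $u$, and $J_Y(x)=\|A_T\|$. The change of variables from $T$ to $x$ has determinant one.

*Upper bound.* The function $J_Y$ is convex and positively homogeneous, and $J_Y(x)\ge\sum_ux_u$. Hence $J_Y(x)-\sum_u\log x_u$ has a minimizer $x^*$ in the open orthant. Optimality under scaling gives $J_Y(x^*)=N-1$. The vector $(1/x_u^*)_u$ is a subgradient of $J_Y$ at $x^*$, so

$$
J_Y(x)\ge J_Y(x^*)+\sum_u\frac{x_u-x_u^*}{x_u^*}=\sum_u\frac{x_u}{x_u^*}.
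$$

The integral for $Y$ is thus at most $\prod_ux_u^*$.

Put $g(u)=\min(1,x_u^*)$. With the ages given by $x^*$, this is a schedule, so $\prod_ug(u)\le e^{N-\Psi(v)}$. Also $x_u^*\le g(u)e^{x_u^*}$ and $\sum_ux_u^*\le N$. By (3), $\mathbb P(G\mid v)\le\Delta^Ne^{2N-\Psi(v)}$.

*Lower bound.* Take a schedule $(A,g)$ and let $Y$ be its tree of parents. For $y\in(0,1)^{V\setminus\{v\}}$, define $\xi(v)=0$ and

$$
\xi(u)=(1-g(u))\,\xi(p(u))+g(u)y_u,\qquad T(u)=A(v)-A(u)+\xi(u).
$$

Then $0\le\xi\le1$, and

$$
T(u)-T(p(u))\ge g(u)\bigl(1+y_u-\xi(p(u))\bigr)>0.
$$

So $T$ lies in the region of integration for $Y$. The map $y\mapsto T$ is affine and triangular, with determinant $\prod_ug(u)$.

Each edge difference of $A_T$ exceeds that of $A$ by at most one in absolute value, and $A_T\le A+1$. Hence $\|A_T\|\le\|A\|+\Delta N$, and (3) gives $\mathbb P(G\mid v)\ge e^{-\operatorname{cost}(A,g)-\Delta N}$. Taking the infimum over schedules completes the proof. ∎

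### B. Proof of Lemma 2

Let $u\neq z_i$ be in the cell of $z_i$, and let $w$ be the next node on a shortest path from $u$ to $z_i$. Then $z_i$ is a nearest landmark of $w$, and every nearest landmark of $w$ is a nearest landmark of $u$. So $w$ is in the same cell, and cells are connected.

Start with a maximal set $Z$ of nodes at pairwise distances greater than $2r$. The balls of radius $r$ around them are disjoint and each has at least $r$ nodes, so $|Z|\le N/r$. By maximality, $\sum_u\operatorname{dist}(u,Z)\le2rN$.

While some node $w$ has more than $r^2$ nodes $u$ with $\operatorname{dist}(u,w)<\operatorname{dist}(u,Z)$, add $w$ to $Z$. Each addition lowers the sum by more than $r^2$, so there are at most $2N/r$ additions.

At the end, every node other than $z$ in the cell of $z$ is strictly closer to some neighbor of $z$ than to $Z$. The cell therefore has at most $1+\Delta r^2$ nodes. ∎

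### C. Proof of Lemma 3

*From a schedule to a sketch.* Given $(A,g)$, let $F$ be the maximum of $A$ on each cell. Let $Y$ be the tree of parents, $\varphi$ the identity, and $a=A$. This is a sketch, and $\gamma\ge g$.

Since a cell is connected, $F-A$ on that cell is at most the sum of $|A(u)-A(w)|$ over the edges inside it. Thus

$$
\|F\|\le\|A\|+\Delta\sum_u\bigl(F(u)-A(u)\bigr)\le(1+\Delta R)\|A\|\le2\Delta R\|A\|.
$$

The sketch costs no more than the schedule.

*From a sketch to a schedule.* Let $g(u)$ be the least $\gamma(x)$ over non-root $x$ with $\varphi(x)=u$, or $1$ if there is no such $x$. Then $\sum_{u\ne v}\log(1/g(u))\le\sum_x\log(1/\gamma(x))$.

Assign a value to each walk from $v$ as follows. Start with $F(v)$, and on stepping to $u$ replace the current value $t$ by $\min\{F(u),t-g(u)\}$. Values decrease along a walk and the update is monotone in $t$, so deleting a closed subwalk cannot lower the final value. Hence there is a largest value $A(u)$ among the walks ending at $u$. It satisfies $A(v)=F(v)$ and

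$$
A(u)=\min\Bigl\{F(u),\ \max_{w\sim u}A(w)-g(u)\Bigr\}\qquad(u\ne v). \tag{4}
$$

Following the image of the path from the root to $x$ shows that $A(\varphi(x))\ge a(x)$. So every cell has a node where $A=F$. Applying (4) along paths inside the cell gives $F-R\le A\le F$ everywhere.

By (4), $(A+R,g)$ is a schedule, and $\|A+R\|\le\|F\|+\Delta RN$. Divide all its ages and gaps by $2\Delta R$. The resulting schedule costs at most the cost of the sketch plus $N/2+N\log(2\Delta R)$. ∎

### D. Proof of Theorem 1

For $k<5$, the constant prediction $0$ suffices. Otherwise apply Lemma 2 with $r=\lceil3N/(k-2)\rceil$. There are at most $k-2$ landmarks, and $\log(2\Delta R)=O(\log(2N/k))$.

*Part 1.* Suppose $(G,v)\equiv_k(H,w)$. Let Spoiler keep a pair on $(v,w)$ and place further pairs on the landmarks $z_i$. Duplicator's winning strategy determines partners $z_i'$ in $H$. Two pairs remain free. So she wins the two-pebble game on the networks in which each pebbled pair carries its own additional label.

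We use the standard characterization of that game [20], stated also in [13, Sec. 2.1]. The two networks have colorings with equally many nodes of each color, such that the color of a node determines its labels and its number of neighbors of each color, in the same way in both networks.

By induction on distance, the color of a node determines its distance to the $i$th landmark. The cells of the $z_i'$ in $H$ therefore consist of the same colors as the cells of the $z_i$ in $G$. They have size at most $R$, and they are connected by Lemma 2.

Take a sketch from $v$ in $G$. Its function $F$ depends only on color, so it defines a function on $H$. That function has the same seminorm, since the networks have equally many edges between any two colors. Map the root of $Y$ to $w$. Then, proceeding away from the root, map each $x$ to a neighbor of its parent's image that has the color of $\varphi(x)$. This gives a sketch in $H$ of the same cost. By Lemma 3,

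$$
\Psi_H(w)\le\Psi_G(v)+N\log(2\Delta R)+N.
$$

The same argument applies with $G$ and $H$ exchanged. By Lemma 1, the log-likelihood varies by $O(N\log(2N/k))$ within each class of $\equiv_k$. Let $f$ be the log-likelihood of a fixed representative of the class.

*Part 2.* Take a schedule of cost at most $\Psi(v)+1$, and subtract a constant so that its least age is $0$. If $\|A\|=tN$ with $t>1$, divide its ages and gaps by $t$. This does not raise the cost, because $\log t\le t-1$. Now $\max A\le\|A\|\le N$.

Let $j(u)$ be the number of edges in the chain of $u$, and set

$$
A'(u)=\frac{\lfloor NA(u)\rfloor+N-j(u)}N.
$$

Then $A\le A'\le A+1$, and no drop from a parent to its child decreases. So $(A',g)$ is a schedule of cost $\Psi(v)+O(N)$ with ages in the grid $\Gamma=\{0,1/N,\dots,N+1\}$. The proof of Lemma 3 turns it into a sketch with values in $\Gamma$, with $N$ tree nodes and no greater cost.

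Enumerate the $N^{O(k)}$ functions $F$ with values in $\Gamma$ that are constant on cells. For each, form a directed graph on the pairs $(u,a)$ with $a\in\Gamma$ and $a\le F(u)$. Include an arc $(u,a)\to(u',a')$ whenever $uu'\in E$ and $a'<a$, with weight $\lceil-\log\min(1,a-a')\rceil$. For each cell, add a terminal with arcs of weight zero from all $(u,F(u))$ with $u$ in that cell.

A minimum-weight arborescence from a given root to $t$ terminals can be found in time $3^t$ times a polynomial by the Dreyfus–Wagner recursion [18], which applies equally to directed graphs. Use the root $(v,F(v))$, add $\|F\|/(2\Delta R)$ to the optimum, and let $\Lambda'$ be the minimum over all feasible $F$.

Every such arborescence gives a sketch, so $\Lambda'\ge\Lambda(v)$. The sketch constructed above gives $\Lambda'\le\Psi(v)+O(N)$. By Lemmas 1 and 3, the output $-\Lambda'$ has the required accuracy. ∎

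### E. Proof of Lemma 4

Implied constants here depend only on $D,\beta,\varepsilon$. By (2), $N=\Theta(m\ell)$. Write $m_i,\tau_i,B_i$ for the parameters of $\Phi_i$, and put

$$
\Psi_*=M\log M+(2h+4)(m_0+m_1)U.
$$

We will prove

$$
\Psi(u)\le\Psi_*-B_0U+20mU/h+O(U+N)\qquad(u\in X_0), \tag{5}
$$

$$
\Psi(v)\ge\Psi_*-B_1U-O(U+N)\qquad(\operatorname{dist}(v,X_0)\ge\varepsilon N). \tag{6}
$$

With Lemma 1, these give $L(u)-L(v)\ge\beta mU/2-O(U+N)$. Since $mU=\Theta(N\log q)$, the lemma follows once $m$ and $q$ are large enough.

**Step 1: a schedule from $o_0$.** Choose $\tau_0$ literals that meet every clause of $\Phi_0$. Select the hub link of each chosen literal and, for each clause, one link to a chosen literal. This selects $m_0+\tau_0$ links.

Call the following nodes of $X_0$ *early*: the hub, the blocks of the chosen literals, all clause blocks and tails, and the gates and quiet lanes of the selected links. They induce a tree. Root it at $o_0$ to define their parents.

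All other nodes are *late*, and their parents are defined as follows.

- On the bridge and in the hub of $X_1$, parents point toward $o_0$.
- The late gates, exposed nodes and block nodes follow shortest paths, avoiding quiet lanes and tails, to the set of early nodes and hub nodes. These paths have length $O(sq)$.
- In each late quiet lane, parents point toward one fixed gate of its bead.
- In each late tail, parents point toward the block.

The gaps and their costs are given below.

| Nodes | Gap | Total gap cost |
|---|---|---|
| Hub nodes at level $j$ | $2^{-j}$ | $O(m)$ over all levels |
| Early quiet lanes | $1/s$ | $(m_0+\tau_0)U$ |
| Tails of $X_0$ | $1/s$ | $2hm_0U$ |
| Early gates and blocks | $1/s$ | $O(ms\log s)=O(N)$ |
| Bridge | $1/M$ | $M\log M$ |
| Late gates, exposed lanes and blocks | $1/\ell$ | $O(msq\log\ell)=O(N)$ |
| Late quiet lanes | $1/q^2$ | at most $10m\ell\cdot2\log q=20mU/h$ |
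| Tails of $X_1$ | $1/\ell$ | $(2h+4)m_1U$ |

For an early node $w$, let $t(w)$ be the sum of the gaps on its chain. For a late node, let $t(w)$ be the sum of the gaps of the late nodes on its chain. There is a constant $C_1$ with $t(w)\le C_1q^2$ in the first case and $t(w)\le C_1$ in the second. Set

$$
A(w)=\begin{cases}C_1+C_1q^2-t(w),&w\text{ early},\\ C_1-t(w),&w\text{ late}.\end{cases}
$$

This is a schedule. An edge between early nodes contributes at most $1$ to $\|A\|$. An edge between late nodes contributes $O(1)$. So does each term $b(w)A(w)$, because early nodes have no uninfected neighbors. There are $O(ms)$ edges between early and late nodes, each contributing $O(q^2)$. Thus $\|A\|=O(N)$, and adding the gap costs proves (5) for $u=o_0$.

**Step 2: other sources in $X_0$.** Any $u\in X_0$ is joined to $o_0$ by a simple path $P$ that meets at most two links and uses an exposed lane in at most one bead. This path has $O(\ell+\log m)$ nodes. Only $O(s+\log m)$ edges of the underlying graph touch $P$ without belonging to it.

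Give the node at distance $i$ from $o_0$ along $P$ the age $A(o_0)+i/s$. Give each node of $P$ other than $u$ the gap $1/s$, and direct its parent toward $u$. No age decreases, so the nodes outside $P$ can keep their parents and gaps. We obtain a schedule from $u$ in which all ages are $O(q^2+\log m)$.

The seminorm grows by $O((s+\log m)(q^2+\log m))=O(N)$. The gap cost grows by $O((\ell+\log m)\log s)=O(U+N)$. This proves (5).

**Step 3: a lower bound from weights.** Fix $v$ with $\operatorname{dist}(v,X_0)\ge\varepsilon N$ and any schedule $(A,g)$ from $v$. We will assign weights $\omega(w)\ge1$ to the nodes $w\ne v$ so that

$$
\sum_w\omega(w)g(w)\le K(\|A\|+N),\qquad K=5+1/\varepsilon. \tag{7}
$$

Applying $\log y\le y$ to $y=\omega(w)g(w)/K$ and summing over $w$ then gives

$$
\operatorname{cost}(A,g)\ge\sum_w\log\omega(w)-N(1+\log K). \tag{8}
$$

Weights not specified below equal $1$. They contribute at most $N$ to (7).

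*The bridge.* Let $z$ be the bridge node closest to $v$. Every other bridge node has its parent on the path toward $z$. Give weight $i$ to a bridge node at distance $i\ge1$ from $z$.

The age of a node is at least the sum of the gaps along any path of its descendants. Summing this over each of the two arms of the bridge at $z$ shows that the bridge contributes at most $2\sum_{w\in\mathrm{bridge}}A(w)\le2\|A\|$ to (7). For some $j$, its log-weights sum to

$$
\log\bigl(j!\,(M-1-j)!\bigr)\ge M\log M-O(M). \tag{9}
$$

*The tails of $X_0$.* The chain of $o_0$ contains at least $\varepsilon N$ bridge nodes, each at least as old as $o_0$. Hence $A(o_0)\le\|A\|/(\varepsilon N)$. Every chain from $X_0$ passes through $o_0$, so the gaps in each tail sum to at most $A(o_0)$.

Give these tail nodes weight $\ell$. Since $m_0\ell\le N$, they contribute at most $\|A\|/\varepsilon$ to (7). Their log-weights sum to

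$$
2h\ell m_0\log\ell=(2h+4)m_0U. \tag{10}
$$

**Step 4: weights in $X_1$.** Call a literal or clause of $\Phi_1$ *regular* if $v$ is not in its block, in a link attached to its block, or in its tail. At most one literal and one clause are not regular. Let $\hat A(y)$ be the largest age in the block of $y$, and use the same notation for the hub.

For a regular $y$, follow the chain of an oldest node in its block. The chain leaves the block at once. It cannot enter a tail, since it is a simple path ending at $v$. It therefore crosses an entire link $e(y)$, and it arrives at a block or hub with a larger value of $\hat A$. In particular, different $y$ have different links $e(y)$.

For a regular clause $t$, let $\lambda(t)$ be the literal at the other end of $e(t)$. Let $\mathcal Y$ be the set of regular literals that arise in this way. Adding at most two literals to $\mathcal Y$ gives a set that meets every clause, so $|\mathcal Y|\ge\tau_1-2$.

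*Charge* $e(t)$ to $t$. For each $y\in\mathcal Y$, charge $e(y)$ to one regular clause $t$ with $\lambda(t)=y$; note that $\hat A(y)\ge\hat A(t)$. Each regular clause is charged one or two links. The number $\nu$ of charged links satisfies

$$
m_1+\tau_1-3\le\nu\le2m_1.
$$

*Charged links.* Consider a charged link $e=e(y)$ and the chain that crosses it. Number its beads $1,\dots,s$ from the older end, and let $w_j$ be the older gate of bead $j$. Let $W_j$ be the part of $\|A\|$ that comes from the edges of bead $j$ and its uninfected neighbors. Put $W_e=\sum_jW_j$. These parts are disjoint for different links, so $\sum_eW_e\le\|A\|$.

The gate $w_j$ has a neighbor $w'$ in the exposed lane, so

$$
\hat A(y)\le A(w_j)\le|A(w_j)-A(w')|+A(w')\le W_j.
$$

If the chain uses the exposed lane of bead $j$, then also $W_j\ge q\hat A(y)$. Let $d_e$ be the number of beads in which it does so. Then

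$$
(s+qd_e)\,\hat A(y)\le2W_e. \tag{11}
$$

If the chain uses the quiet lane of bead $j$, give the nodes of that lane weight $j$. They are descendants of each of $w_1,\dots,w_j$ along the chain. So the link contributes at most $\sum_jA(w_j)\le W_e$ to (7). Its log-weights sum to at least

$$
q^2(\log s!-d_e\log s)\ge U-\ell-Ud_e/s. \tag{12}
$$

*Tails of regular clauses.* Let $x_t\in[0,2]$ be the sum of $d_e/s$ over the links charged to $t$. Give the nodes in the tail of $t$ weight $s(1+qx_t)$.

The gaps in this tail sum to at most $\hat A(t)$. By (11), the tail contributes at most $2\sum W_e$ to (7), where the sum is over the links charged to $t$.

By concavity, $\log(1+qx)\ge(x/2)\log q$ on $[0,2]$. The log-weights of the tail therefore sum to

$$
2h\ell\bigl(\log s+\log(1+qx_t)\bigr)\ge2hU+x_tU. \tag{13}
$$

The terms $x_tU$ in (13) cancel the terms $Ud_e/s$ in (12). So the log-weights in $X_1$ sum to at least

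$$
2hU(m_1-1)+\nu U-\nu\ell\ \ge\ \bigl((2h+4)m_1-B_1\bigr)U-O(U+N). \tag{14}
$$

The weights assigned in this step contribute at most $3\|A\|$ to (7), so (7) holds. Substituting (9), (10) and (14) into (8) proves (6). ∎

### F. Proof of Theorem 2

We first record a fact about a $D$-formula $\Phi$ on $n$ variables. If $\Phi$ is satisfiable, then $\tau(\Phi)=n$. If every assignment falsifies at least $j$ clauses, then

$$
\tau(\Phi)\ge n+j/D. \tag{15}
$$

Indeed, a smallest set of literals meeting every clause contains a literal of each variable, and both literals of $\tau(\Phi)-n$ variables. Choose an assignment whose true literals all lie in the set. Every clause it falsifies contains one of those $\tau(\Phi)-n$ variables.

**Step 1: parity equations.** Choose $8n$ three-element subsets of $n$ variables independently and uniformly. The probability that some $i$ of them cover at most $7i/4$ variables is at most

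$$
\binom{8n}{i}\binom{n}{\lfloor7i/4\rfloor}\Bigl(\frac{7i}{4n}\Bigr)^{3i}\le\bigl(C_2(i/n)^{1/4}\bigr)^i
$$

for $i\le n/2$, where $C_2$ is an absolute constant. For a small absolute constant $\alpha>0$, the sum over $1\le i\le\alpha n$ is at most $1/4$.

Each triple meets at most $72$ others in expectation. By two applications of Markov's inequality, with probability at least $1/2$, at least half of the triples meet at most $288$ others. We can therefore fix $4n$ triples with the following properties.

- Every variable lies in at most $289$ triples.
- Any $i$ triples, with $1\le i\le\alpha n$, cover more than $7i/4$ variables. Counting incidences shows that more than $i/2$ variables lie in exactly one of these $i$ triples.

Regard each triple as the left side of a linear equation over $\mathbb F_2$. At most $2^n$ vectors of right sides make the system solvable. A Hamming ball of radius $0.4n$ in $\mathbb F_2^{4n}$ has at most $2^{1.9n}$ points. So there is a vector $\rho$ of right sides for which every assignment violates more than $0.4n$ equations.

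Let $(x,a)$ be the literal that is true when $x=a$. For an equation $e$ and an assignment $\mu$ to its three variables that violates it, let $(e,\mu)$ be the clause with literals $(x,\mu_x+1)$ for $x\in e$. Form $\Phi_0$ from these clauses for the system with zero right sides, and $\Phi_1$ from those for the system with right sides $\rho$. Add the tautologies to both.

Both are $D$-formulas with $D=1157$ and $m=17n$ clauses, and $\Phi_0$ is satisfiable. By (15), $B(\Phi_0)\ge B(\Phi_1)+\beta m$ with $\beta=0.4/(17D)$.

**Step 2: local solutions.** In this step and the next, equations have right sides $\rho$. For a set $Q$ of at most $\alpha n/4$ variables, let $\Sigma(Q)$ consist of all sums of at most $\alpha n$ equations that, after cancellation, involve only variables in $Q$.

By the second property in Step 1, each such sum uses at most $2|Q|\le\alpha n/2$ equations, and a nonempty sum has a nonzero left side. Hence $\Sigma(Q)$ is closed under addition and does not contain $0=1$. It therefore has a solution on $Q$. Call its solutions *safe*.

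For $Q\subseteq Q'$ with $|Q'|\le\alpha n/4$, the system $\Sigma(Q)$ consists of exactly the linear consequences of $\Sigma(Q')$ that involve only $Q$. So the safe assignments on $Q$ are exactly the restrictions of the safe assignments on $Q'$.

**Step 3: Duplicator's strategy.** Build both sides with the same order of variables and equations, and choose the blocks as follows.

- A tautology block is a single node.
- The block of $(e,\mu)$ is a path of four nodes. It receives its three links in the order of the variables, and then its tail.
- The block of $(x,a)$ contains a path with one node for the hub link, one for the tautology link, and one for each equation $e$ containing $x$, in order. The node for $e$ has a pendant neighbor. That neighbor receives the links of the two clauses of $e$ that contain $(x,a)$.

Divide the network into *parts*, each including the corresponding pieces of both sides. The part of a variable $x$ consists of the hub leaves, blocks, hub links and tautology links of its literals; its *support* is $\{x\}$. The part of an equation consists of its clause blocks with their links and tails; its support is the equation's three variables. The remaining nodes form a part with empty support.

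Let $t$ be safe on $Q$. Define a map $\iota_t$ on the parts whose support lies in $Q$. From $X_0$ to $X_1$, it sends the pieces belonging to $(x,a)$ to those of $(x,a+t_x)$, and the pieces belonging to $(e,\mu)$ to those of $(e,\mu+t|_e)$, position by position. This is well defined because $t$ satisfies every equation whose variables lie in $Q$. Nodes of $X_0$ with empty support go to their copies in $X_1$. On $X_1$ use the inverse map, and on the bridge use the reflection.

By the choice of blocks, $\iota_t$ preserves labels, adjacency and nonadjacency. It permutes each part on which it is defined, in a way that depends only on the values of $t$ on that part's support.

Assume $3(k+1)\le\alpha n/4$, and play the game on two copies of $G$. Duplicator maintains a safe assignment $t$ on the union of the supports of the pebbled nodes, such that every pebbled pair has the form $(u,\iota_t(u))$.

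When Spoiler picks up a pair, she restricts $t$ accordingly. For each part separately, she extends $t$ safely to include that part's support and uses the resulting permutation of the part. These permutations form her bijection. Wherever Spoiler places the pair, she keeps the corresponding extension, and her invariant continues to hold.

Let $\pi$ be her bijection when no pebbles are placed. Then $\pi$ exchanges the sides, reflects the bridge, and satisfies $(G,u)\equiv_k(G,\pi(u))$ for every $u$.

**Step 4: choice of parameters.** We may assume $\varepsilon\le1/3$. Choose $n=\Theta(k)$ large enough for Steps 1–3 and for $m\ge m_*$. Let $q$ be the largest integer with $\kappa mq^{h+2}/\varepsilon\le N$. If $k\le cN$ for a small enough $c$, then (2) holds, $q\ge q_*$, and $\log q=\Theta(\log(N/k))$.

For each $u\in X_0$, a predictor of order $k$ takes equal values at $u$ and $\pi(u)$. By Lemma 4, $L(u)-L(\pi(u))\ge c_0N\log q$. So the predictor errs by at least half this amount at one node of each pair. There are $|X_0|\ge m\ell=\Omega(N)$ disjoint pairs, which proves part 1.

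Let $V_1$ be the set of nodes at least as close to $o_1$ as to $o_0$. Its nodes are at distance at least $M/2\ge\varepsilon N$ from $X_0$, so their deficits are at least $c_0N\log q$. Lemma 4 also shows that every ML source is within $\varepsilon N$ of $X_0$. Hence every node of $V_1$ is at distance at least

$$
M/2-\varepsilon N\ge(1/2-3\varepsilon/2)N \tag{16}
$$

from every ML source.

Finally, $\pi$ maps $V\setminus V_1$ injectively into $V_1$ and preserves $f$. So at least half of the maximizers of $f$ lie in $V_1$. Running the construction with $\varepsilon/2$ in place of $\varepsilon$ proves part 2. ∎

### G. Proof of Theorem 3

We use the following published results. Dinur's PCP theorem [21], followed by the linear-size occurrence reduction of [22], maps a 3-CNF formula with $j$ clauses in polynomial time to one with $j(\log j)^{O(1)}$ clauses in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment falsifies a fixed positive fraction of the new clauses. By the sparsification lemma [23], ETH implies that 3-SAT with $j$ clauses cannot be solved in time $2^{o(j)}$.

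Add the tautologies and apply (15). We obtain constants $D$ and $0<\beta_0\le1$ for which the following problem is NP-hard: given a $D$-formula $\Phi_0$ with $n$ variables and $m_0$ clauses, distinguish

$$
\tau(\Phi_0)=n\qquad\text{from}\qquad\tau(\Phi_0)\ge n+\beta_0m_0.
$$

Under ETH, this problem cannot be solved in time $2^{O(m_0^{1-\zeta})}$ for any fixed $\zeta>0$.

Let $\Phi_1$ consist only of the tautologies on

$$
n'=\bigl\lfloor(3m_0-n-\beta_0m_0/2)/2\bigr\rfloor
$$

variables, so that $B(\Phi_1)=2n'$. Put $m=2m_0$ and $\beta=\beta_0/8$. For large $m_0$, the first case gives $B(\Phi_0)\ge B(\Phi_1)+\beta m$, and the second gives $B(\Phi_1)\ge B(\Phi_0)+\beta m$. Call the side with the larger value of $B$ the *winning* side.

We may assume that $\varepsilon\le1/3$ is rational. Fix $0<\theta<1$ and build the network of Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$, with $q=\lceil m^{\theta/(h+2)}\rceil$, and with the least $N$ allowed by (2). (An irrational $\theta$ is first replaced by a rational in $[\theta/2,\theta]$.) Then $N=\Theta(m^{1+\theta})$ and the construction takes polynomial time. For large $m$ we have $q\ge q_*$ and

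$$
\log q\ge\frac{\theta\log N}{3(h+2)}.
$$

Consider any node that is not strictly closer to the winning root than to the other root. By Lemma 4 and the calculation in (16), it has deficit at least $c_0\theta N\log N/(3(h+2))$ and is more than $(1/2-\varepsilon)N$ hops from every ML source.

For small enough $c$, a correct answer to task 2 with threshold $c\theta N\log N$, or to task 3, therefore identifies the winning side and decides the problem. An algorithm for task 1 does so as well: evaluate it at every node and take a maximizer, whose deficit is at most twice the approximation error.

Taking $\theta=1/2$ and decreasing $c$ proves the statement about polynomial time. For general $\theta$, an algorithm running in time $2^{N^{1-\theta}}$ would decide the problem in time $2^{O(m_0^{1-\theta^2})}$, contrary to ETH. ∎
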